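# Optimal testing of equivalence up to relabeling in the conditional sampling model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adar, Fischer and Levi showed that, at fixed accuracy, $O(\log\log N)$ conditional samples suffice to estimate the mass of a typical element of a distribution over $N$ points. They deduced that equivalence of two unknown distributions can be tested at the same cost, and that a histogram can be learned with $O(\log N\log\log N)$ samples.

We determine the cost of a basic task between these two: testing whether two unknown distributions are equal up to a relabeling of the domain. For every fixed $\varepsilon\le 1/100$ and all large $N$, it takes
$$\Theta\big(\varepsilon^{-4/3}(\log N)^{2/3}(\log\log N)^{1/3}\big)$$
adaptive conditional samples, with absolute implied constants. The lower bound extends down to $\varepsilon=(\log N)^{-1/10}$, and the upper bound down to $\varepsilon=(\log\log N)^{-1/6}$.

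Thus forgetting the labels makes equivalence testing exponentially harder, and exactly a cube root of the estimator's binary search cost is unavoidable. We also show that estimating the masses of $n\le(\log N)^{4/5}$ samples takes $\Omega(n\log\log N)$ conditional samples.

## 1 Introduction

Distribution testing asks how many samples are needed to decide whether unknown distributions over $\Omega=\{1,\dots,N\}$ have a property or are far from having it. With ordinary samples the answer is usually polynomial in $N$. For example, testing whether two unknown distributions are equal costs $\Theta(N^{2/3}/\varepsilon^{4/3}+N^{1/2}/\varepsilon^2)$ samples [BFR+00, CDVV14]. The conditional sampling model [CFGM16, CRS15] lets the algorithm choose a subset of $\Omega$ and sample from the distribution conditioned on it, which often removes the polynomial dependence.

Adar, Fischer and Levi [AFL25] gave a general tool for this model. It estimates the mass of a typical element by a binary search over $O(\log N)$ possible magnitudes. At fixed accuracy, their applications fall into two groups. Comparing two labeled distributions costs $O(\log\log N)$ samples. Testing an arbitrary label-invariant property costs $O(\log N\log\log N)$ samples, and a property built from error-correcting codes needs $\Omega(\log N)$.

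This leaves open the cost of the simplest label-invariant comparison, which asks whether two unknown distributions have the same histogram. If every sample arrived with its mass, we could group the masses into $O(\log N)$ buckets and run an ordinary equivalence test on $O((\log N)^{2/3})$ samples. Supplying the masses with the estimator multiplies this by $\log\log N$.

One could hope to improve this bound in two ways. Conditioning might beat the ordinary test on the buckets, as it does on labeled domains. Alternatively, many samples might share the cost of the binary search. We rule out both. A third saving is possible, which is to estimate the masses of only a few of the samples, and we determine its exact value.

### 1.1 Summary of results

**Table of results.** The table is for fixed, sufficiently small accuracy parameters.

| Task | Lower bound | Upper bound |
|---|---|---|
| Equivalence | $\tilde\Omega(\log\log N)$ [CCK24] | $O(\log\log N)$ [AFL25] |
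| Equivalence up to relabeling | $\Omega((\log N)^{2/3}(\log\log N)^{1/3})$, Theorem 1.1 | $O((\log N)^{2/3}(\log\log N)^{1/3})$, Theorem 1.2 |
| Learning a histogram | $\Omega(\log N)$ [AFL25] | $O(\log N\log\log N)$ [AFL25] |
| Masses of $n\le(\log N)^{4/5}$ samples | $\Omega(n\log\log N)$, Theorem 1.3 | $O(n\log\log N)$ [AFL25] |

In all statements, $N$ exceeds an absolute constant and the implied constants are absolute.

**The lower bound.** This is the main result. It places no restriction on the condition sets or on adaptivity.

**Theorem 1.1.** Let $(\log N)^{-1/10}\le\varepsilon\le1/100$. Every $\varepsilon$-test for equivalence up to relabeling draws $\Omega(\varepsilon^{-4/3}(\log N)^{2/3}(\log\log N)^{1/3})$ conditional samples, even if both distributions have full support.

**A matching test.**

**Theorem 1.2.** Let $(\log\log N)^{-1/6}\le\varepsilon<1$. There is an $\varepsilon$-test for equivalence up to relabeling that draws $O(\varepsilon^{-4/3}(\log N)^{2/3}(\log\log N)^{1/3})$ conditional samples.

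**Estimating many masses.** The generic reductions of [AFL25] call the estimator separately for every sample. The next theorem extends their lower bound for one element to a batch.

**Theorem 1.3.** Let $1\le n\le(\log N)^{4/5}$. Suppose that, for every $\mu$, an algorithm receives independent samples $x_1,\dots,x_n\sim\mu$ and outputs $n$ numbers, the $i$th of which lies in $(1\pm\frac14)\mu(x_i)$ with probability at least $2/3$. Then it draws $\Omega(n\log\log N)$ conditional samples.

### 1.2 Related work

Labeled equivalence in the conditional model was first tested with polylogarithmically many samples [CRS15]. The bound was then reduced to $\tilde O(\log\log N)$ [FJO+15] and to $O(\log\log N)$ [AFL25]. The lower bounds are $\Omega(\sqrt{\log\log N})$ [ACK18] and $\tilde\Omega(\log\log N)$ [CCK24]. Both use randomly placed buckets of very different sizes, as our instances do. Larger lower bounds hold for weaker access, such as non-adaptive equivalence testing [Kam26] and mass estimation with prefix conditions [Ada25].

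For equivalence up to relabeling, the histogram learners of [CFGM16] and [AFL25] give tests with $\mathrm{poly}(\log N)$ and $O(\log N\log\log N)$ samples respectively. We know of no earlier lower bound for this task that is more than doubly logarithmic.

Several ingredients come from the ordinary sampling model. Bucketing by mass is from [BFF+01], and comparing histograms through a transportation distance is from [VV11]. Testing such a distance at dyadic resolutions is from [DNNR11]. Hiding light elements behind heavy ones goes back to [BFR+00], and we use the randomized form in [DK16]. The trade-off in Section 2.1 has the same shape as the one for unequal sample sizes [BV15].

## 2 Overview

### 2.1 Technical overview

Fix $\varepsilon$, and write $L=\log N$ and $\ell=\log\log N$. Call $\log(1/\mu(x))$ the *depth* of $x$. Two distributions are equal up to relabeling exactly when the depths of their samples have the same law. Comparing a depth with a threshold costs one conditional sample. Finding it, which we call *weighing*, costs about $\ell$.

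**The upper bound.** We draw $m$ samples and choose a random window of depths that holds about $w$ of them. Two comparisons tell whether a sample is in the window, and we weigh only those that are. The window has about $Lw/m$ buckets, so an ordinary equivalence test inside it needs $w\gtrsim(Lw/m)^{2/3}$, that is, $m^2w\gtrsim L^2$. Minimizing the cost $m+w\ell$ gives $L^{2/3}\ell^{1/3}$.

**The lower bound.** We show that the same trade-off binds every algorithm. First, we spread a constant fraction of the mass uniformly over the domain and place the rest at random. A conditional sample can then be simulated with $O(1)$ ordinary samples of the depth and $O(1)$ comparisons, in expectation.

Conditioning on many previously seen elements can reveal many bits at once. This information essentially concerns their order and the ratios of nearby masses within one distribution, and we give it away for free.

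Next, we group the depths into cells of two adjacent values. Both distributions give each cell the same total mass, and they can differ only in which of its two values they use. The free information almost never compares these choices across the two distributions. To compare them, the algorithm must locate the cell exactly, and $q$ conditional samples locate only $O(q/\ell)$ cells.

Finally, we add heavy cells that mask the informative ones, so that each located cell contributes only $O((q/L)^2)$ divergence. Hence $q^3\gtrsim L^2\ell$.

### 2.2 Organization of the paper

Section 3 contains the definitions and basic lemmas. Section 4 presents the test, and Section 5 implements its two subroutines. Section 6 proves Theorems 1.1 and 1.3, and does not depend on Sections 4 and 5.

## 3 Preliminaries

### 3.1 Oracles and tasks

**Definition 3.1 (Conditional sample).** Given a non-empty $A\subseteq\Omega$, the oracle for $\mu$ returns $y\in A$ with probability $\mu(y)/\mu(A)$, independently of the past.

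The behavior on sets of mass zero does not matter here. Our test never queries one, and our hard instances have none.

**Definition 3.2 (Equivalence up to relabeling).** Let $d_{\rm R}(\mu,\tau)=\min_\pi d_{\rm TV}(\mu,\pi\tau)$, where $\pi$ ranges over the permutations of $\Omega$. An *$\varepsilon$-test* has conditional access to $\mu$ and $\tau$. With probability at least $2/3$, it accepts if $d_{\rm R}(\mu,\tau)=0$ and rejects if $d_{\rm R}(\mu,\tau)>\varepsilon$. Its cost is the worst-case total number of oracle calls.

### 3.2 Notation

Logarithms are binary, $L=\log N$ and $\ell=\log L$. The *depth* of $x$ is $t_\mu(x)=\log(1/\mu(x))$. As in [AFL25], let $\mathrm{CDF}_\mu(x)=\mu(\{y:\mu(y)\le\mu(x)\})$. We use the facts
$$\Pr_{x\sim\mu}[\mathrm{CDF}_\mu(x)<c]\le c,\qquad \mu(x)\ge \mathrm{CDF}_\mu(x)/N .$$

For a measure $p$ on the real line, $p_j$ denotes its image under $s\mapsto\lfloor2^js\rfloor$. The fibers of this map are the *level-$j$ buckets*.

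### 3.3 Technical lemmas

**Lemma 3.3 ([CDVV14], with majority amplification).** For two unknown distributions on $k$ points, $O((k^{2/3}\delta^{-4/3}+k^{1/2}\delta^{-2})\log(1/\eta))$ ordinary samples distinguish equality from total variation distance greater than $\delta$, with error at most $\eta\le1/3$.

**Lemma 3.4 (Dvoretzky–Kiefer–Wolfowitz inequality [Mas90]).** Given $n$ independent samples from a distribution on the line, the empirical mass of every interval is within $\eta$ of its true mass, except with probability $2e^{-n\eta^2/2}$.

**Lemma 3.5.** For every coupling of $X\sim\mu$ and $Y\sim\tau$,
$$d_{\rm R}(\mu,\tau)\le \mathrm E\min\{1,|t_\mu(X)-t_\tau(Y)|\}.$$

*Proof.* For $v>0$, let $n_\mu(v)$ be the number of elements of mass greater than $v$. Then $n_\mu(v)=\mathrm E[\mathbf 1_{v<\mu(X)}/\mu(X)]$. Matching the elements in sorted order gives
$$2d_{\rm R}(\mu,\tau)\le\int_0^\infty|n_\mu(v)-n_\tau(v)|\,dv .$$
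Move the expectation outside the absolute value, and use that for $0<a\le b$,
$$\int_0^\infty\Big|\frac{\mathbf 1_{v<a}}a-\frac{\mathbf 1_{v<b}}b\Big|\,dv=2\Big(1-\frac ab\Big)\le2\min\Big\{1,\log\frac ba\Big\}.\qquad\square$$

**Lemma 3.6.** Any two finitely supported distributions $p,p'$ on the multiples of $2^{-J}$ have a coupling $(S,S')$ with
$$\mathrm E\min\{1,|S-S'|\}\le\sum_{j=0}^J2^{1-j}d_{\rm TV}(p_j,p'_j).$$

*Proof.* For $j=J,\dots,0$, match as much of the remaining mass as possible inside each level-$j$ bucket. After level $j$, the unmatched mass is $d_{\rm TV}(p_j,p_j')$. Matches at level $J$ cost nothing. Matches at a level $j<J$ cost at most $2^{-j}$ and have mass at most $d_{\rm TV}(p_{j+1},p'_{j+1})$. Match what remains arbitrarily, at cost at most $1$. $\square$

## 4 The test

Set
$$M=\lceil3\ell\rceil,\qquad J=\lfloor\tfrac15\log\ell\rfloor,\qquad\gamma=2^{-J}=\Theta(\ell^{-1/5}).$$
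In the range of Theorem 1.2 we have $\gamma=o(\varepsilon)$.

The test uses two subroutines, which take a distribution $\nu$ and an element $x$ of its support. Both are *label-invariant*: relabeling $\nu$ and $x$ together does not change the law of the output. We prove the following lemmas in Section 5.

**Lemma 4.1 (Weigh).** Weigh uses $O(\ell)$ conditional samples and outputs a multiple of $\gamma$ in $[0,3L)$. If $\mathrm{CDF}_\nu(x)\ge\gamma$, then with probability at least $1-\gamma$ the output is within $3\gamma$ of $t_\nu(x)$.

**Lemma 4.2 (Filter).** Given a bounded interval $I\subseteq[0,\infty)$, Filter uses at most two conditional samples and either passes or fails. Suppose that $\mathrm{CDF}_\nu(x)\ge1/L$.

- If $t_\nu(x)$ is within distance $1$ of $I$, it passes with probability at least $1-12/L^2$.
- If $t_\nu(x)$ is farther than $3M$ from $I$, it passes with probability at most $6/L^2$.

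Let $p_\nu$ be the law of the output of Weigh on $x\sim\nu$.

An *$I$-draw* from $\nu$ samples $x\sim\nu$ and runs Filter. If Filter passes, it runs Weigh. The draw *succeeds with value $s$* if Filter passes and Weigh outputs $s\in I$. Let $p^I_\nu(s)$ be the probability of this event, so that $p^I_\nu\le p_\nu$.

We define a distribution $r_{I,j}$ by repeating the following round until there is an output. A round does one of three things, each with probability $1/3$:

- Make an $I$-draw from $\mu$. If it succeeds with value $s$, output $(1,\lfloor2^js\rfloor)$.
- Make an $I$-draw from $\tau$. If it succeeds with value $s$, output $(2,\lfloor2^js\rfloor)$.
- Output a special symbol with probability $1/\ell$.

Let $r^*_{I,j}$ be the same distribution with the labels $1$ and $2$ exchanged. Put $Z_I=p^I_\mu(I)+p^I_\tau(I)+1/\ell$. Then
$$D_{I,j}:=d_{\rm TV}(r_{I,j},r^*_{I,j})=\frac{\|(p^I_\mu)_j-(p^I_\tau)_j\|_1}{Z_I}.\tag{1}$$

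**Algorithm 1 (Test-up-to-relabeling).**

1. Weigh $\lceil\sqrt L\rceil$ samples from each distribution, obtaining empirical laws $\tilde p_\mu,\tilde p_\tau$. Reject if they differ by more than $2L^{-1/5}$ at some point.
2. Cover $[0,3L)$ by *strips* $[aM,(a+1)M)$. *Mark* a strip if the cumulative sum of $\tilde p_\mu+\tilde p_\tau$ reaches a new positive multiple of $1/\ell$ inside it.
3. Divide the strips into consecutive groups of $\lceil L/(\ell M)\rceil$, the last possibly smaller. A *window* is a maximal run of unmarked strips inside one group.
4. For all $0\le j\le J$ and $i\ge0$ with $\delta_{ij}:=10^{-4}\varepsilon\,2^{i+3j/4}<1$, repeat the following $\lceil10\cdot2^{7i/6}\rceil$ times:
   - Choose a uniformly random window $I$.
   - Apply Lemma 3.3 to $r_{I,j}$ and $r^*_{I,j}$, with distance $\delta_{ij}$ and error $10^{-4}4^{-i}2^{-j}$. Reject if it rejects.
5. Accept.

The allocation of work over $i$ in Step 4 is Levin's work investment strategy (see [Gol17]).

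*Proof of Theorem 1.2.* There are at most $2\ell$ marked strips and $(3+o(1))\ell$ groups. Every full group contains an unmarked strip. Hence the number $K$ of windows satisfies $2\ell\le K\le6\ell$. Each window has length at most $2L/\ell$.

By Lemma 3.4, with probability $1-o(1)$ both empirical laws are accurate to within $L^{-1/5}$ on every interval. Call this event $\mathcal G$.

**Complexity.** Let $f_\nu(I)$ be the probability that $x\sim\nu$ passes the filter for $I$. A depth is within $3M$ of at most eight windows, so Lemma 4.2 gives
$$\sum_If_\nu(I)\le8+K(6/L^2+1/L)\le9 .$$

A sample from $r_{I,j}$ takes $3/Z_I\le3\ell$ rounds in expectation. A round has expected cost $O(1+\ell f_\mu(I)+\ell f_\tau(I))$, whose average over the windows is $O(1)$. By Wald's identity, a sample from $r_{I,j}$ costs $O(\ell)$ on average over $I$.

The support of $r_{I,j}$ has size $O(2^jL/\ell)$. For this size and our range of $\varepsilon$, the first term in Lemma 3.3 dominates. The expected cost of Step 4 is therefore at most a constant times
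$$\sum_{i,j}2^{7i/6}(i+j+1)\,\ell\,\frac{(2^jL/\ell)^{2/3}}{(\varepsilon2^{i+3j/4})^{4/3}}=\frac{L^{2/3}\ell^{1/3}}{\varepsilon^{4/3}}\sum_{i,j}(i+j+1)2^{-i/6-j/3}.$$
The last sum is $O(1)$, and Step 1 costs only $O(\ell\sqrt L)$. Stopping at $100$ times the resulting bound on the expectation makes it a worst-case bound and adds at most $0.01$ to the error.

**Completeness.** Suppose that $d_{\rm R}(\mu,\tau)=0$. By label invariance, $p_\mu=p_\tau$ and $r_{I,j}=r^*_{I,j}$ for all $I,j$. Step 1 does not reject under $\mathcal G$. The error probabilities in Step 4 sum to less than $0.01$.

**Soundness.** Suppose that $d_{\rm R}(\mu,\tau)>\varepsilon$, that $\mathcal G$ holds, and that Step 1 does not reject.

For $x\sim\nu$, Weigh is within $3\gamma$ of $t_\nu(x)$ except with probability $2\gamma$. Take the coupling of $p_\mu$ and $p_\tau$ from Lemma 3.6, and extend it to the elements that were weighed. Lemma 3.5 gives
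$$\varepsilon<\sum_{j=0}^J2^{1-j}d_{\rm TV}\big((p_\mu)_j,(p_\tau)_j\big)+10\gamma .\tag{2}$$

The $I$-draws capture all but $O(\gamma)$ of each distance in this sum, for two reasons.

- The marked strips contain at most $2\ell M/\gamma$ possible outputs. At each of them $|p_\mu-p_\tau|\le4L^{-1/5}$, so together they contribute $O(\gamma)$.
- Imagine running Weigh even when Filter fails. Then $p_\nu(I)-p^I_\nu(I)$ is the probability that the output lies in $I$ while Filter fails. By Lemmas 4.1 and 4.2, the sum of these probabilities over all windows is at most $2\gamma+12K/L^2=O(\gamma)$.

A window has empirical mass less than $1/\ell$ under $\tilde p_\mu+\tilde p_\tau$, so $Z_I\le3/\ell$ under $\mathcal G$. By (1) and $K\le6\ell$,
$$d_{\rm TV}\big((p_\mu)_j,(p_\tau)_j\big)\le9\,\mathrm E_I[D_{I,j}]+O(\gamma).\tag{3}$$

Suppose that $\Pr_I[D_{I,j}>\delta_{ij}]\le\frac12 2^{-7i/6}$ for all $i\ge 0$ and $j\le J$. Then
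$$\mathrm E_I[D_{I,j}]\le\delta_{0j}\Big(1+\sum_{i\ge0}2^{-i/6}\Big)\le11\delta_{0j}.$$
Substituting in (3) and (2) gives
$$\varepsilon<198\cdot10^{-4}\varepsilon\sum_{j\ge0}2^{-j/4}+O(\gamma)\le0.13\varepsilon+o(\varepsilon),$$
a contradiction.

So for some $i,j$, more than a $\frac122^{-7i/6}$ fraction of the windows have $D_{I,j}>\delta_{ij}$, and in particular $\delta_{ij}<1$. Step 4 chooses such a window with probability at least $1-e^{-5}$. It then rejects with probability at least $1-10^{-4}$. $\square$

## 5 Probing and weighing

Weigh is a variant of the estimator of [AFL25], and uses its random sets and its binary search. We give an implementation because we need error probability $o(1)$ without paying an amplification factor on $\ell$. Part (a) below is an instance of Bennett's acceptance-ratio identity [Ben76].

Fix $\nu$ and $x$, and write $a=\nu(x)$, $t=t_\nu(x)$ and $F=\mathrm{CDF}_\nu(x)$. For $s\ge0$, let $A$ contain each element of $\Omega$ independently with probability $\alpha=2^{-s}$. Each of the following experiments uses a fresh $A$.

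- A *probe* at $s$ samples from $\nu$ conditioned on $A\cup\{x\}$. It reports "deeper" if the result lies in $A$. Let $u$ be the probability of this.
- A *reverse probe* at $s$ draws $y\sim\nu$ and then samples from $\nu$ conditioned on $A\cup\{x,y\}$. Let $v$ be the probability that the result is $x$.

**Lemma 5.1.** (a) $u=2^{t-s}v$. (b) $u+v\ge F/2$. (c) $1-u\le6\cdot2^{s-t}/F$.

*Proof.* For (a),
$$u=\sum_y\nu(y)\,\mathrm E\frac{\mathbf 1_{y\in A}}{\nu(A\cup\{x\})}=\alpha\sum_y\nu(y)\,\mathrm E\frac1{\nu(A\cup\{x,y\})}=\frac\alpha a\,v .$$

For (b), if $\nu(y)\le a$ then $\mathrm E\,\nu(A\cup\{x,y\})\le\alpha+2a$. Jensen's inequality gives $v\ge Fa/(\alpha+2a)$. By (a), $u+v\ge F(\alpha+a)/(\alpha+2a)\ge F/2$.

For (c), let $X=\nu(A\cap\{y:\nu(y)\le a\})$. It has mean $\alpha F$ and variance at most $\alpha aF$. By Chebyshev's inequality,
$$1-u\le\mathrm E\min\{1,a/X\}\le\Pr[X<\alpha F/2]+\frac{2a}{\alpha F}\le\frac{6a}{\alpha F}.\qquad\square$$

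Say that a probe *errs* if it reports "deeper" while $t\le s-M$, or does not report it while $t\ge s+M$. By (a) and (c), when $F\ge1/L$ a probe errs with probability at most $6/L^2$.

*Proof of Lemma 4.2.* Let $s_1\le s_2$ be the endpoints of $I$. Filter passes if a probe at $s_2+2M$ does not report "deeper" and a probe at $s_1-2M$ does. The second probe is omitted if $s_1<2M$.

Failing on a depth within $1$ of $I$ requires one of the two probes to err. Passing on a depth farther than $3M$ from $I$ requires the probe on that side to err. $\square$

*Proof of Lemma 4.1.* If $F\ge\gamma$ then $t\in[0,2L]$. Weigh performs two bisections.

The first starts from $[0,2L]$ and uses one probe at each midpoint, keeping the upper half on "deeper". After $O(\ell)$ steps it has an interval $[b,b']$ of length at most $1$. Unless a probe erred, $t\in[\max\{0,b-M\},\,b'+M]$.

The second starts from this larger interval and stops at length at most $\gamma$, after $O(\log\ell)$ steps. At a midpoint $s$, it estimates $u$ and $v$ from $O(\gamma^{-4}\log\ell)$ experiments each. It keeps the upper half if the estimate of $u$ is the larger one.

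By Lemma 5.1, when $|t-s|\ge\gamma$ the difference $u-v$ has the sign of $t-s$, and
$$|u-v|=(u+v)\frac{|2^{t-s}-1|}{2^{t-s}+1}\ge\frac{\gamma^2}8 .$$
By Hoeffding's inequality, such a step goes the wrong way with probability at most $1/\ell$. If no such step does, then $t$ is within $\gamma$ of the final interval. We output its left endpoint, rounded down to a multiple of $\gamma$.

The failure probability is $O(\ell/L^2+(\log\ell)/\ell)\le\gamma$. The cost is $O(\ell+\ell^{4/5}\log^2\ell)=O(\ell)$. Neither subroutine treats any label specially, so both are label-invariant. $\square$

## 6 Lower bounds

### 6.1 Distributions with a given profile

Let $W=\lceil L^{1/10}\rceil$. A *band* is a set of $2W$ consecutive integers, divided into $W$ *cells* of two consecutive integers. Fix $\lfloor L/(25W)\rfloor$ bands inside $[0.6L,0.8L]$, any two at distance at least $2W$. Their members are called *scales*. The total number of cells is $k=(1+o(1))L/25$.

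**Definition 6.1 (Profiles and atoms).** A *profile* is a function $P$ from the scales to $\{0\}\cup[L^{-2},1]$. Write $|P|=\sum_tP(t)$.

To draw a distribution from $\mathcal D(P)$, place $n_t=\lfloor NP(t)2^{-t}\rfloor$ *atoms* of each scale $t$ at independent uniform locations in $\Omega$. The *weight* of an element is $1$, plus $2^t$ for each atom of scale $t$ located there. The distribution is proportional to the weights.

These distributions have full support, and their total weight is $(1-o(1))N(1+|P|)$. There are at most $LN^{0.4}$ atoms, so with probability $1-o(1)$ their locations are distinct.

We realize a conditional sample from $A$ as a *race* of independent exponential clocks. Every element of $A$ has a *base clock* of rate $1$, and every atom of scale $t$ in $A$ has a clock of rate $2^t$. The answer is the location of the first ring.

The *extended transcript* of an algorithm consists of its coins, the answers it receives and, for each race won by an atom, the scale of that atom. We call the two input distributions the two *sides*.

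**Lemma 6.2.** Let an algorithm make $q\le L$ queries to independent draws from $\mathcal D(P)$ and $\mathcal D(Q)$. Replace each atom count by an independent Poisson variable, of mean $NP(t)2^{-t}$ or $NQ(t)2^{-t}$ respectively. Then the law of the extended transcript changes by $o(1)$ in total variation, uniformly in $P,Q$.

*Proof.* Every nonzero mean is at least $N^{0.2}/L^2$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every Poisson count is within a factor $1\pm N^{-0.05}$ of the original count. Condition on such counts.

Consider a third input that uses the larger of the two counts for each side and scale. Each of the first two inputs is obtained from it by deleting a uniformly random subset of the atoms of each side and scale, of relative size at most $N^{-0.05}$.

With shared clocks, the run after deletion equals the run on the third input, unless a deleted atom wins a race of the latter. The deletion is independent of that run, so this has probability at most $qN^{-0.05}$. $\square$

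### 6.2 The interim model

**Definition 6.3 (The search model).** The input is a pair of profiles $P,Q$, and $m$ is a parameter. The first side has a Poisson process of *tokens* $(u,t)$, with time stamp $u\in[0,m]$, scale $t$ and intensity $P(t)\,du$. The second side has an independent process defined by $Q$.

The algorithm is told the side, time stamp and band of every token. For any two tokens with the same side and band, it is also told the difference of their scales. A *comparison* chooses a token and a real number, and reveals whether the scale is at most that number.

The next lemma uses the classical description of size-biased sampling from a Poisson process (see [PPY92]).

**Lemma 6.4 (Simulation).** Let $q\le L$ and $m=100q$. Every $q$-query conditional algorithm has a simulator in the search model, not depending on $P,Q$, with the following properties.

- The number of comparisons is at most $q$ plus the number of tokens.
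- Each atom that wins a simulated race is represented by a token.
- The simulated transcript, extended by the scales of these tokens, is $(0.01+o(1))$-close to the extended transcript on $\mathcal D(P)\times\mathcal D(Q)$.

*Proof.* By Lemma 6.2 it suffices to simulate the Poisson counts. The sides are treated separately, so consider the first.

We maintain a set of *discovered* atoms, initially empty, and an *exposure* $h(y)$ for every element, initially zero. In the race for $A$, let $T$ be the time of the first ring among the base clocks and the undiscovered atoms. If this ring belongs to an atom, declare that atom discovered, whether or not it wins the whole race. Add $T$ to $h(y)$ for every $y\in A$.

**The law of the undiscovered atoms.** We claim that, given the history of this process, the undiscovered atoms form a Poisson process with intensity
$$P(t)\,2^{-t}\exp(-2^th(y))$$
at location $y$ and scale $t$. This holds initially.

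If it holds before a race, then the undiscovered atoms in $A$, marked with their ring times $u$, form a Poisson process with intensity
$$P(t)\exp\big(-2^t(h(y)+u)\big)\,du.\tag{4}$$
Since $T$ is a stopping time, the points with $u>T$ are still Poisson with this intensity. Integrating over $u>T$ proves the claim for the next race.

**Simulating the ring at time $T$.** Keep a pointer $\sigma$ into the time stamps, initially zero. Draw $G\sim\mathrm{Exp}(1)$. The first base clock rings at time $G/|A|$, at a uniform element of $A$.

Go through the tokens with stamps in $(\sigma,\sigma+G]$ in order. A token with stamp $\sigma+g$ and scale $t$ proposes a ring at time $u=g/|A|$, at a uniform $y\in A$. Draw $E\sim\mathrm{Exp}(1)$ and accept the proposal if $2^t(h(y)+u)\le E$. This takes one comparison.

The proposals have intensity $P(t)\,du$ at each $y\in A$, so the accepted ones have exactly the intensity (4). Stop at the first accepted proposal, whose token becomes the newly discovered atom, or at the base ring if there is none. Move the pointer to the corresponding time stamp.

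The tokens beyond the pointer remain a fresh Poisson process, and no token is proposed twice. The $q$ variables $G$ have total mean $q$, so by Markov's inequality we run past $m$ with probability at most $0.01$.

**Simulating the previously discovered atoms.** For each such atom $z$ in $A$, draw $E_z\sim\mathrm{Exp}(1)$. Its ring time is $E_z2^{-t_z}$, where $t_z$ is its scale. There are at most $q^2$ such draws in the whole run, so with probability $1-o(1)$ all of them lie in $[L^{-3},L^3]$.

In that case, since $2W>6\ell$, the earliest of these rings comes from the highest band represented among these atoms. Within that band the differences of scales are known, so the simulator identifies the earliest atom for free. One comparison decides whether it rings before $T$, and this determines the winner. $\square$

We also need a bound on many simultaneous binary searches.

**Lemma 6.5.** Let $z_1,\dots,z_B$ be independent and uniform in $\{1,\dots,W\}$. A *question* chooses $b$ and $j$, and learns whether $z_b$ is smaller than, equal to or larger than $j$. Say that $z_b$ is *located* once a question about it is answered "equal". A randomized adaptive algorithm that asks $R$ questions in expectation locates $O(R/\ell)$ of the variables in expectation.

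*Proof.* Given the past, the variables are independent and each $z_b$ is uniform on an interval, say of size $w_b$. Let $\Phi=\sum_b\log(W/w_b)$, which starts at zero.

The conditional expected increase of $\Phi$ in a question is the entropy of the answer, which is at most $\log3$. A located variable contributes $\log W\ge\ell/10$ to $\Phi$, and all other contributions are non-negative. $\square$

### 6.3 Lower bound for equivalence up to relabeling

Let $c>0$ be a small absolute constant, and set
$$q=\lfloor c\,\varepsilon^{-4/3}L^{2/3}\ell^{1/3}\rfloor,\qquad m=100q,\qquad\rho=m/k,\qquad\varepsilon'=100\varepsilon\le1 .$$
Since $\varepsilon\ge L^{-1/10}$, we have $m=O(L^{4/5}\ell^{1/3})$. Hence $q\le L$ and $\rho W=o(1/\ell)$.

**Definition 6.6 (The hard profiles).** Treat the cells independently.

- With probability $\rho$, a cell is *heavy*. Both $P$ and $Q$ give each of its two scales the value $1/(2m)$.
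- Otherwise it is *light*. Each of $P$ and $Q$ gives the value $\varepsilon'/k$ to one uniformly chosen scale of the cell, and zero to the other. In the YES case they make the same choice. In the NO case their choices are independent.

The input is $(\mu,\tau)\sim\mathcal D(P)\times\mathcal D(Q)$.

**Lemma 6.7.** With probability $1-o(1)$, we have $d_{\rm R}(\mu,\tau)=0$ in the YES case and $d_{\rm R}(\mu,\tau)>\varepsilon$ in the NO case.

*Proof.* Assume that the atoms on each side have distinct locations. In the YES case the two sides have equal atom counts, so one is a relabeling of the other.

In the NO case, with probability $1-o(1)$ there are at most $2m$ heavy cells and at least $k/3$ light cells with different choices. Then $|P|=|Q|\le3$. The two total weights are at most $4N$, and their ratio is $1+o(1)$.

Let $U$ be the set of locations of the atoms of $\mu$ at scales where $Q$ vanishes. Then $\mu(U)\ge(1-o(1))\varepsilon'/12\ge\varepsilon'/13$.

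For $y\in U$, every mass in $\tau$ is either at most $(\frac12+o(1))\mu(y)$ or at least $(2-o(1))\mu(y)$. It therefore differs from $\mu(y)$ by at least $0.4\mu(y)$. Hence $d_{\rm R}(\mu,\tau)\ge0.2\,\varepsilon'/13>\varepsilon$. $\square$

We now examine the tokens that these profiles generate. On each side, a heavy cell has a Poisson number of tokens with mean $1$. For a light cell the mean is $\lambda=\varepsilon'\rho$.

**Definition 6.8 (Patterns and bits).** A cell is *occupied* if it has a token. Its *pattern* lists the sides and time stamps of its tokens. It also records, for each token, whether its scale equals that of the cell's earliest token on the same side. A cell is *mixed* if one of these answers is negative.

The *bits* of a cell specify, for each side on which it has tokens, which of its two scales the earliest token has. To *open* a cell is to reveal its bits.

**Lemma 6.9.** The pattern of a cell has the same law in the YES and NO cases. Given the pattern, the Kullback–Leibler divergence of the YES law of the bits from their NO law is $O(\varepsilon^4\rho^2)$. It is zero if the cell is mixed.

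*Proof.* The pattern of a light cell does not depend on the scales that $P$ and $Q$ choose in it. This proves the first statement.

Given the pattern, the bits are independent and uniform if the cell is heavy, and also if it is light in the NO case. For a light cell in the YES case, they are uniform and equal. So the two laws coincide if the cell has tokens on at most one side. They also coincide if it is mixed, because a mixed cell is heavy.

Consider an unmixed pattern with $a\ge1$ and $b\ge1$ tokens on the two sides. The time stamps carry no information beyond the counts. By Bayes' rule, the conditional probability $\theta$ that the cell is light satisfies
$$\theta\le\frac{(1-\rho)e^{-2\lambda}\lambda^{a+b}}{\rho\,e^{-2}\,2^{-(a+b-2)}}\le\frac{e^2\lambda^2}\rho(2\lambda)^{a+b-2}\le e^2\varepsilon'^2\rho .$$

The two bits agree with probability $(1+\theta)/2$ in the YES case and $1/2$ in the NO case. In both cases the first bit is uniform and independent of whether they agree. The $\chi^2$-divergence is therefore $\theta^2$, and it bounds the Kullback–Leibler divergence in nats. $\square$

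**Lemma 6.10.** Consider a search-model algorithm that makes at most $q$ comparisons, plus one per token. The divergence of its YES view from its NO view is $O(\varepsilon^4m^3/(L^2\ell))$.

*Proof.* We give the algorithm more information. Call a band *crowded* if it has at least two occupied cells, and *lonely* if it has exactly one. At the start we do the following.

1. Reveal the patterns of the occupied cells of every band. Reveal their positions inside the band only if it is crowded.
2. Open all mixed cells, and all occupied cells in crowded bands.

This determines all the free information of Definition 6.3. In a crowded band every scale is known. In a lonely band all tokens lie in one cell. Their differences on each side are zero unless the cell is mixed, and a mixed cell is already open.

Next consider a comparison of a token in a lonely band with a number $s$. If $\lfloor s\rfloor$ is outside the band, the answer is known. Otherwise, we reveal whether the occupied cell is below, equal to or above the cell containing $\lfloor s\rfloor$. On "equal" we open it, if it is not yet open. This determines the answer to the comparison.

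The cells are independent and identically distributed. So, in both cases, given the information in item 1:

- the positions in the lonely bands are independent and uniform;
- the bits are independent of these positions, are independent between cells, and have the laws described in Lemma 6.9.

The information in item 1 has the same law in both cases. So does each three-way answer, given the past. By the chain rule and Lemma 6.9, the total divergence is at most $O(\varepsilon^4\rho^2)$ times the expected number of unmixed cells opened in the YES case.

A cell is occupied with probability at most $\rho+2\lambda\le3\rho$. The expected number of occupied cells in crowded bands is therefore at most
$$kW(3\rho)^2=9m\rho W=o(m/\ell).$$

Any other unmixed cell is opened only when it is located. The expected number of tokens is at most $2k(\rho+\lambda)\le4m$, so the expected number of three-way questions is at most $5m$. Apply Lemma 6.5 conditionally on item 1, treating the bits as internal randomness of the algorithm. It shows that $O(m/\ell)$ cells are located in expectation.

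The divergence is thus $O(\varepsilon^4\rho^2m/\ell)$, and $\rho=O(m/L)$. $\square$

*Proof of Theorem 1.1.* Suppose that an $\varepsilon$-test makes at most $q$ queries. By Lemma 6.7, its acceptance probabilities in the YES and NO cases differ by at least $1/3-o(1)$. By Lemma 6.4, those of its simulator differ by at least $0.3$.

On the other hand, Lemma 6.10 bounds the divergence between the simulator's two views by $O(c^3)$. For a small enough $c$, Pinsker's inequality makes their total variation distance at most $0.1$. This is a contradiction. $\square$

### 6.4 Lower bound for estimating many masses

*Proof of Theorem 1.3.* Count the $n$ given samples as the first $n$ queries, and let $q\ge n$ be the total number of queries. We may assume that $q\le n\ell$, so $q\le L$.

Let $P$ give the value $1/k$ to the lower scale of every cell and zero to the upper one. Draw $\mu\sim\mathcal D(P)$. The second side is not used.

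The total weight is $(2-o(1))N$, so each of the first $n$ races is won by an atom with probability $1/2-o(1)$. With probability $1-o(1)$, the atom locations are distinct and so are the $n$ samples. The location of an atom of scale $t$ then has mass $(1+o(1))2^t/(2N)$. A correct estimate $\hat p$ of this mass recovers $t$ as the integer nearest to $\log(2N\hat p)$.

Call an index $i\le n$ *successful* if $x_i$ differs from the earlier samples, its race was won by an atom, and the $i$th estimate recovers that atom's scale. The expected number of successful indices is at least $(2/3-1/2-o(1))n$. This number is a function of the extended transcript and is at most $n$. By Lemma 6.4, its expectation in the simulation is at least $n/7$. Distinct successful indices correspond to distinct tokens.

The expected number of tokens that share their band with another token is at most $m\cdot mW/k$. This is $o(n)$, because $m\le100n\ell$ and $n\le L^{4/5}$. Reveal the scales of these tokens.

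Every other token lies in an independent uniform cell of its band. A comparison involving it can be answered with one question as in Lemma 6.5. Use one more question to check each recovered scale.

We have then asked at most $q+m+n=O(q)$ questions in expectation, and located at least $n/7-o(n)$ tokens in expectation. Lemma 6.5 gives $q=\Omega(n\ell)$. $\square$
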